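# Asymptotic fault detection and isolation for undirected diffusive networks with as many sensors as faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fault detection and isolation (FDI) with stable observers for undirected diffusive networks with $q$ fault nodes and $q$ sensor nodes. The graph is given, while the edge weights and leakage rates are arbitrary positive numbers. We determine exactly which graphs give a minimum phase system for all parameter values. There must be $q$ disjoint paths from the faults to the sensors, and all such path systems must have the same parity. In addition, no member of an explicit list of networks with at most $4q+3$ nodes may occur as a minor. Together with a shortest path condition, this is necessary and sufficient for every realization to admit a stable observer whose residuals decay precisely when the corresponding faults do. For fixed $q$, the conditions can be tested in cubic time. Finally, we characterize the minimum phase property for damped second-order networks.

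## I. Introduction

This paper addresses the question of when the graph of a network guarantees that persistent faults can be isolated by a stable observer. Building on the geometric approach of Massoumnia [2], Rapisarda, Everts and Camlibel [3] gave conditions for solvability of the FDI problem for systems defined on graphs. Jia, Trentelman and Camlibel [1] did so for zero/nonzero/arbitrary patterns. The analysis in [1] assumes that the initial estimation error is zero. It leaves open both the stability of the observers and the treatment of dependent entries.

These two questions are closely connected. If the initial state is unknown, then an unstable invariant zero allows a persistent fault to leave no trace in the output [4]. The pattern classes of [1] are invariant under $A\mapsto -A$, so their zeros can be stable for all members only if there are no zeros. Stable zeros require constraints on the entries. We consider the symmetry and dissipation constraints of thermal networks, RC circuits and consensus dynamics with leakage.

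Earlier work relating zeros to graphs follows two directions. The first determines generic ranks, zeros at infinity and numbers of finite zeros from disjoint paths [5]. The second studies the location of the zeros [4], [6]–[8]. In particular, for one input and one output, Abad Torres and Roy [7] relate minimum phase behavior to uniqueness of the input-output path, and unstable zeros to competition between short and long paths. For eigenvalues of sign patterns, exact conditions go back to Quirk and Ruppert [9]. We know of no earlier necessary and sufficient graph condition for the zeros of diffusive networks to be stable for all weights.

For undirected networks with positive leakage, $q$ faults and $q$ sensors, our contributions are as follows.

1. We characterize the graphs that are minimum phase for all weights by a parity condition and explicit excluded minors with at most $4q+3$ nodes.
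2. We deduce a necessary and sufficient condition for solvability of the asymptotic FDI problem for all weights. For fixed $q$, it can be tested in cubic time.
3. We obtain the corresponding minimum phase characterization for damped second-order networks.

Section II formulates the problem, and Section III treats a single system. Section IV derives necessary graph conditions. Section V provides a nonsingularity criterion, which is used in Section VI to prove sufficiency. Section VII contains the main theorem and its consequences, and Section VIII concludes.

## II. Preliminaries and problem statement

We write $\mathbf 1_v$ for a unit vector and $M[U]$ for a principal submatrix. The empty matrix has determinant $1$.

### A. Linkings, minors and matchings

A *network* $\mathcal N$ is a loopless undirected graph $(V,E)$, possibly with parallel edges, together with $q$ distinct fault nodes $F=\{a_1,\dots,a_q\}$ and $q$ distinct sensor nodes $S=\{b_1,\dots,b_q\}$. These sets may intersect, and their elements are called *terminals*. Let $n=|V|$.

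A *linking* $P$ consists of $q$ node-disjoint paths, from $a_i$ to $b_{\pi(i)}$ for some permutation $\pi$. Paths with a single node are allowed. We put $\operatorname{sgn}P=\operatorname{sgn}\pi$. The linking is *geodesic* if each path is a shortest path from its fault node to the set $S$. The network is *coherent* if it has a linking and all its linkings have the same sign. A cycle is *free* if it is node-disjoint from some linking. Two parallel edges count as a cycle.

A *minor* is obtained by deleting edges, deleting nonterminals, and contracting edges that join neither two fault nodes nor two sensor nodes. A merged node inherits the terminal labels, and loops are discarded. A linking of a minor lifts to a linking of $\mathcal N$ with the same permutation. Likewise, a free cycle of a minor lifts to a free cycle of $\mathcal N$.

The bipartite graph $B(\mathcal N)$ has a row $v^r$ for each $v\notin F$ and a column $v^c$ for each $v\notin S$. Its edges are of two kinds.

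- Each edge $uv$ gives an *arc* $u\to v$ joining $u^c$ to $v^r$, and an arc $v\to u$ joining $v^c$ to $u^r$, whenever these vertices exist.
- Each nonterminal $v$ gives a *diagonal* joining $v^r$ to $v^c$.

The arcs of a perfect matching form a linking and a possibly empty family of directed cycles, all node-disjoint. We denote by $\mu(P)$ the perfect matching formed by the arcs of $P$, directed towards the sensors, and the diagonals of the nodes off $P$.

Two perfect matchings of a bipartite graph are *adjacent* if their symmetric difference is a single cycle. Any two perfect matchings are connected by a sequence of adjacent ones.

### B. The asymptotic FDI problem

Consider a system $(A,L,C)$ with $q$ faults and $q$ outputs, and an observer:

$$\dot x=Ax+Lf,\quad y=Cx,\qquad \dot{\hat x}=(A+GC)\hat x-Gy .$$

Let $\mathcal V_i$ be the smallest $(A+GC)$-invariant subspace containing the column $L_i$. The FDI problem of [1], [2] asks for $G$ such that the subspaces $C\mathcal V_i$ are nonzero and independent. The innovation $r=C\hat x-y$ then decomposes uniquely into residuals $r_i\in C\mathcal V_i$.

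We call the *asymptotic FDI problem* solvable if $G$ can be chosen so that, in addition:

1. $A+GC$ is Hurwitz;
2. for all initial states, every Bohl function $f$ and every $i$, we have $r_i(t)\to0$ if and only if $f_i(t)\to0$.

Here a Bohl function is a finite sum of polynomials times complex exponentials. The system is *minimum phase* if

$$D(s):=\det\begin{bmatrix}sI-A&-L\\ C&0\end{bmatrix}\neq0\quad\text{whenever }\operatorname{Re}s\ge0 .$$

### C. Diffusive networks and problem formulation

The *members* of $\mathcal N$ are the systems with $L_i=\mathbf 1_{a_i}$, $y_i=x_{b_i}$ and $A=-K$, where

$$K=\operatorname{diag}(g)+\sum_{e=uv\in E}w_e(\mathbf 1_u-\mathbf 1_v)(\mathbf 1_u-\mathbf 1_v)^\top$$

and all weights $w_e$ and leakage rates $g_v$ are positive.

For a matrix $Y$ indexed by $V$, let $Y^\circ$ be obtained by deleting the rows in $F$ and the columns in $S$. If $Y-K$ is diagonal, then grouping the terms of the determinant by their linkings gives the classical path expansion (cf. [10])

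$$\det\begin{bmatrix}Y&-L\\ C&0\end{bmatrix}=\pm\det Y^\circ=\sum_P\operatorname{sgn}P\;w(P)\det Y[V\setminus P].\tag{1}$$

Here $w(P)$ is the product of the weights on $P$, and the sign $\pm$ depends only on the positions of the terminals.

**Problem 1.** Characterize the networks for which the asymptotic FDI problem is solvable for every member.

As in [1], the observer may depend on the member.

## III. A necessary and sufficient condition for a given $(A,L,C)$

Following [1], let the index $d_i$ be the least positive integer with $R_i:=CA^{d_i-1}L_i\ne0$, and let $R=[R_1\ \cdots\ R_q]$. The construction below is dual to that of Falb and Wolovich [11].

**Lemma 1.** *For a system with $q$ faults and $q$ outputs, the asymptotic FDI problem is solvable if and only if all indices exist, $R$ is nonsingular, and the system is minimum phase.*

*Proof.* The first two conditions are necessary by [1, Theorem 2]. Suppose that the matrix defining $D(\lambda)$ has a null vector $(x_0,f_0)\ne0$ with $\operatorname{Re}\lambda\ge0$. If $f_0=0$, then $\lambda$ is an eigenvalue of every $A+GC$. Otherwise, scale one entry of $f_0$ to $1$. The real part of $e^{\lambda t}(x_0,f_0)$ is a trajectory with $y\equiv0$ and a nondecaying fault. For $\hat x(0)=0$ it gives $r\equiv0$. This proves necessity.

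Conversely, choose monic Hurwitz polynomials $h_i$ of degree $d_i$, and define $G$ by $GR_i=-h_i(A)L_i$. Then $(A+GC)^jL_i=A^jL_i$ for $j<d_i$, and $h_i(A+GC)L_i=0$. Hence $C\mathcal V_i=\operatorname{im}R_i$ and

$$C(sI-A-GC)^{-1}L_i=R_i/h_i(s).$$

Output injection does not change $D$, so $\det(sI-A-GC)\det R=D(s)\prod_ih_i(s)$. Thus $A+GC$ is Hurwitz. Up to a decaying term, $r_i=R_i\eta_i$ with $h_i(d/dt)\eta_i=-f_i$. For Bohl functions, $\eta_i\to0$ if and only if $f_i\to0$. ∎

## IV. A necessary condition for networks

We now define the excluded minors.

**Definition 2.** A *bad pair* consists of linkings $P,Q$ and three *marked* nodes on $Q$ and off $P$, such that $\mu(P)$ and $\mu(Q)$ are adjacent and no edge is traversed in opposite directions. The pair is

- *reduced* if every edge of the network lies on exactly one of $P,Q$, and every unmarked node lies on both;
- *acyclic* if the arcs of $P$ and $Q$ together contain no directed cycle.

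An *obstruction* is a network with a reduced acyclic bad pair. It is *small* if it has at most $4q+3$ nodes.

For example, a cycle of length five in which $a_1$ and $b_1$ are neighbors is an obstruction for $q=1$.

**Theorem 3.** *If every member of $\mathcal N$ is minimum phase, then $\mathcal N$ is coherent and has no obstruction as a minor.*

*Proof.* If there is no linking, then $D\equiv0$ by (1). If the weights off a linking $P$ are sufficiently small, then $D(1)$ has the sign of $P$. Since the parameter set is connected, linkings of both signs would give a member with $D(1)=0$. Hence $\mathcal N$ is coherent.

To treat minors, fix node masses $\rho_v>0$, initially all $1$. Let $\mathcal D$ be the closure of the set of real multiples of the polynomials (1) with $Y=s\operatorname{diag}(\rho)+K$. Passing to a minor, with masses added under contraction, does not enlarge $\mathcal D$. Indeed, an edge is deleted by letting $w_e\to0$. An isolated nonterminal is deleted by dividing by $g_v$ and letting $g_v\to\infty$. To contract $e=uv$, add row $u$ to row $v$ and column $u$ to column $v$. Then $w_e$ occurs only in position $(u,u)$, and its coefficient is the determinant for the contracted network. Divide by $w_e$ and let $w_e\to\infty$.

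Suppose that some minor is an obstruction. Give its nodes integer heights $h(v)$ that increase along the arcs of $P$ and $Q$. Let $\chi(v)$ be $0$ for marked nodes and $1$ for the others. Give the edge carrying the arc $u\to v$ the positive length $2h(v)-2h(u)-\chi(v)$.

A step of any linking from a node $u$ to a node $v$ has length at least $2h(v)-2h(u)-\chi(v)$, with strict inequality if it runs against an arc. Thus every linking has length at least

$$\ell=2\sum_{v\in S}h(v)-2\sum_{v\in F}h(v)-\sum_{v\notin F}\chi(v).$$

Equality holds exactly when the linking follows the arcs and visits all unmarked nodes. Its matching then lies in $\mu(P)\cup\mu(Q)$. By adjacency, $P$ and $Q$ are the only linkings of length $\ell$.

Take $w_e=\tau^{\operatorname{length}(e)}$, and multiply one weight on $Q$ by $27\prod_{v\text{ marked}}\rho_v$. For small $\tau>0$, choose $g_v>0$ so that $K_{vv}=\rho_v$. As $\tau\to0$, the polynomial (1) divided by $\tau^\ell$ converges to a nonzero multiple of $(s+1)^3+27$. This polynomial has roots with real part $1/2$. By Hurwitz's theorem, some member of $\mathcal N$ is not minimum phase. ∎

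## V. An algebraic condition for nonsingularity

The converse requires a criterion that holds for all magnitudes of the entries. In the terminology of [12], the next lemma is a criterion for ray-nonsingularity. A related implication in the opposite direction, from zero-free sectors to short edges of Newton polytopes, appears in [13].

We identify the nonzero entries of a square matrix with the edges of its bipartite graph. For real numbers $\theta_e$ on the edges, put $\theta(\mu)=\sum_{e\in\mu}\theta_e$.

**Lemma 4.** *Let $X$ be a real square matrix whose determinant expansion has nonzero terms, all of the same sign. Suppose that $|\theta(\mu)-\theta(\nu)|<\pi$ for all adjacent perfect matchings $\mu,\nu$. Then the matrix with entries $X_e\exp(\mathrm i\theta_e)$ is nonsingular.*

*Proof.* We use induction on the number of edges. Edges in no perfect matching may be deleted, and components may be treated separately. The case of one edge is trivial. We may therefore assume that every edge lies in a perfect matching and that every vertex has degree at least two. Deleting any one edge then leaves a perfect matching.

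Let $M(t,c)$ have entries $c_e\operatorname{sgn}(X_e)\exp(\mathrm it\theta_e)$. Let $\Omega$ be the compact set of doubly stochastic matrices $c$ supported on the edges. We use the theorem of Sinkhorn and Knopp [14]: if every positive entry of a nonzero nonnegative square matrix lies in a perfect matching, then positive row and column scalings make the matrix doubly stochastic.

If the assertion fails, it follows that there is a least $t\in[0,1]$ for which $M=M(t,c)$ is singular for some $c\in\Omega$. The support of $c$ contains a perfect matching by Birkhoff's theorem. Hence $t>0$, and by induction all $c_e$ are positive.

A nonzero right null vector of $M$ has no zero coordinate. Otherwise we could delete an entry in the corresponding column and retain singularity, contrary to induction. The same holds on the left. Hence the kernel is one-dimensional, and $\operatorname{adj}M=xy^\top$ with $x,y$ free of zeros. For $e=(j,k)$,

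$$c_e\frac{\partial\det M}{\partial c_e}=y_jM_{jk}x_k\neq0 .$$

If two of these numbers were linearly independent over $\mathbb R$, the implicit function theorem would give a singular matrix with positive $c$ and smaller $t$. After scaling into $\Omega$, this contradicts the choice of $t$.

Thus $\operatorname{diag}(y)M\operatorname{diag}(x)$ is a complex multiple of a singular real matrix. The determinant of that real matrix has terms of both signs, so two adjacent matchings $\mu,\nu$ give opposite signs. It follows that $t(\theta(\mu)-\theta(\nu))$ is an odd multiple of $\pi$, a contradiction. ∎

## VI. A sufficient condition for networks

Lemma 4 does not apply directly to $(sI+K)^\circ$, whose expansion can have terms of both signs. To overcome this, we first establish two ways of finding small obstructions.

### A. Finding small obstructions

The *size* of a bad pair is the number of arcs on the cycle $\Gamma=\mu(P)\triangle\mu(Q)$.

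Every bad pair can be reduced in a minor. Delete the nodes and edges on neither linking, contract the edges on both, and contract the incoming edge of each unmarked node that lies on only one. These operations remove common matching edges or replace three consecutive edges of $\Gamma$ by one. They do not increase the size or create directed cycles, and consecutive marks remain consecutive.

For a reduced pair, $\Gamma$ visits all rows and columns. Direct it so that the edges of $\mu(P)$ run from columns to rows, and write $[x,y]$ for its directed subpath from $x$ to $y$. Removing the three marked diagonals leaves three *segments*. We call an unmarked nonterminal a *crossing*.

Let $v$ be a crossing, and let $k$ be the number of marked diagonals on $[v^r,v^c]$. The diagonal of $v$ closes this path to a $\mu(Q)$-alternating cycle with $k+1$ diagonals outside $\mu(Q)$. It also closes $[v^c,v^r]$ to a $\mu(P)$-alternating cycle with $3-k$ diagonals in $\mu(P)$. If $k\ne1$, switching along one of these cycles gives a smaller bad pair, provided that the new matching contains no directed cycle. We call this *splitting at $v$*.

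**Lemma 5.** *If a linking avoids three consecutive nodes of another linking, then the network has a small obstruction as a minor.*

*Proof.* Mark the three nodes, let $Q$ be the linking containing them, and delete the edges on neither linking. The marks now have degree two, so every linking contains all or none of them.

Give the edges of $Q$ length $1$ and the others length $n$. Then $Q$ is a shortest linking. Increase the length of an edge between two marks until a linking $P$ avoiding the marks is also shortest.

The arcs of $P$ and $Q$ contain no directed cycle. Otherwise, in the multiset $\mu(P)+\mu(Q)$, replace the arcs of such a cycle by the diagonals of its nodes. The resulting 2-regular bipartite multigraph splits into two perfect matchings. Their linkings have smaller total length than $P$ and $Q$, which is impossible.

Switching $\mu(P)$ along the component of $\mu(P)\triangle\mu(Q)$ through the marks now gives an acyclic bad pair with consecutive marks. Among all such pairs in minors, take a reduced one of least size. Two of its segments are single edges between marks. Any crossing therefore has $k\in\{0,3\}$, and splitting gives a smaller acyclic pair with the same consecutive marks. So there are no crossings, and the obstruction has at most $2q+3$ nodes. ∎

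**Lemma 6.** *If $\mathcal N$ has no free cycle and some minor has a bad pair, then $\mathcal N$ has a small obstruction as a minor.*

*Proof.* Take a reduced bad pair of least size among all minors, and orient each edge as in its linking. No minor has a free cycle. Hence every perfect matching that uses only these arcs and diagonals has the form $\mu(P')$ for a linking $P'$. This remains true after a contraction.

In particular, splitting shows that $k=1$ at every crossing. Label the segments $I_0,I_1,I_2$ and the marks $m_0,m_1,m_2$ so that $I_j=[m_j^r,m_{j+1}^c]$, with indices modulo $3$. Each crossing $v$ then has a *type* $j$, meaning that $v^r\in I_j$ and $v^c\in I_{j+1}$. Along an arc between two crossings, the type increases by one.

*Claim. If an arc $u\to v$ of $P$ joins two crossings, then no crossing has the third type.*

We may assume that $u$ and $v$ have types $0$ and $1$. Suppose that $p$ has type $2$. The table gives a new cycle for each possible order along $I_2$ and $I_0$. Here $\delta_x$ is the diagonal of $x$, and a bar indicates reversed traversal. In the last three cases we first contract $uv$, so that $u^r=v^r$ and $u^c=v^c$.

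| Order in $I_2$ | Order in $I_0$ | New cycle | New marks |
|---|---|---|---|
| $v^c,p^r$ | $p^c,u^r$ | $\delta_u,\ [u^c,v^r],\ \delta_v,\ [v^c,p^r],\ \delta_p,\ [p^c,u^r]$ | $u,v,p$ |
| $v^c,p^r$ | $u^r,p^c$ | $[v^r,v^c],\ \overline{[p^c,u^c]},\ \delta_p,\ [p^r,u^r]$ | $m_2,p,m_0$ |
| $p^r,v^c$ | $p^c,u^r$ | $[u^r,u^c],\ [v^c,p^c],\ \delta_p,\ \overline{[v^r,p^r]}$ | $m_1,m_0,p$ |
| $p^r,v^c$ | $u^r,p^c$ | $[v^r,p^r],\ \delta_p,\ [p^c,u^c],\ [v^c,u^r]$ | $m_2,m_1,m_0$ |

In each case, the omitted vertices are the interiors of subpaths of $\Gamma$ joining a row and a column. They can be matched along those subpaths. The new cycle is thus the symmetric difference of two perfect matchings.

The diagonals of the new marks are all traversed from row to column in the first case, and all from column to row in the other cases. They therefore belong to the same matching. Since the new cycle has fewer arcs, we obtain a smaller bad pair. This proves the claim.

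By the claim, no path of $P$ contains three crossings. The minor therefore has at most $2q$ terminals, $2q$ crossings and three marks.

It remains to prove acyclicity. A directed cycle contains no terminal, and it must contain an arc $u\to v$ of $P$. Say that $u,v$ have types $0,1$, so that no crossing has type $2$. On the directed cycle, the successor of any crossing of type $1$ has its row in $I_2$, and must be $m_2$. Thus $v$ is the only such crossing on the cycle.

The successor of $m_2$ has its row in $I_1$. It is not $v$, whose predecessor is $u$, so it is $m_1$. But then $I_1$ consists of the single arc $m_2\to m_1$, although it contains $u\to v$. This is a contradiction. ∎

### B. Nonsingularity in the absence of obstructions

For an induction over minors, we need a larger class of matrices. Let $\Sigma=\{z\neq0:0\le\arg z<\pi/2\}$. We call

$$Y=\operatorname{diag}(z)+\sum_{e\in E}\alpha_e\beta_e^\top$$

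*admissible* for $\mathcal N$ if the following conditions hold.

1. Each $z_v$ lies in $\Sigma$.
2. The real vectors $\alpha_e,\beta_e$ are both positive at one end of $e$, both negative at the other, and zero elsewhere.
3. On each free cycle, the vectors $\alpha_e$ are linearly dependent, and so are the vectors $\beta_e$.

The matrix $\lambda I+K$ is admissible when $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda\ge0$. Positive row and column scalings preserve admissibility. So does deletion of nonterminals, since an edge to a deleted node only adds a positive number to some $z_v$.

**Lemma 7.** *Let $\mathcal N$ be coherent, without free cycles, and without a small obstruction as a minor. Then $Y^\circ$ is nonsingular for every admissible $Y$.*

*Proof.* Let $\alpha,\beta$ be the matrices with columns $\alpha_e,\beta_e$. Delete the rows in $F$ and the columns in $S$ from

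$$\begin{bmatrix}\operatorname{diag}(z)&-\alpha\\ \beta^\top&I\end{bmatrix}.$$

The result has determinant $\det Y^\circ$. Its bipartite graph $T(\mathcal N)$ contains the vertices and diagonals of $B(\mathcal N)$. For each edge $e$, it also has a row $e^r$ and a column $e^c$, joined to each other. The row $e^r$ is joined to the columns of the ends of $e$, and $e^c$ is joined to their rows.

A perfect matching *uses* $e$ if it matches $e^r$ to some $u^c$ and $e^c$ to some $v^r$. We regard $e$ as the arc $u\to v$ if $u\ne v$, and say that $e$ is *parked* at $v$ if $u=v$. No edge is used twice and there are no free cycles, so the arcs form just a linking $P$.

Replace $z$ by $|z|$. The term of such a matching is then a term of $\det Y^\circ$ with negative entries along $P$ and positive diagonal entries elsewhere. By (1) and coherence, all these terms have the same sign.

We claim that $\mu\setminus\nu$ contains at most two diagonals whenever $\mu,\nu$ are adjacent in $T(\mathcal N)$. Suppose not, and take a counterexample in a minor with the fewest edges. Every edge is used by $\mu$ or $\nu$, since it could otherwise be deleted.

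Suppose that both matchings use $e=uv$. Its ends are then neither both in $F$ nor both in $S$. No edge is parallel to $e$, since a matching that uses two parallel edges exhibits them as a free cycle. Delete $e^r$ and $e^c$, and contract $e$. Both matchings become perfect matchings for the contracted network. On their difference cycle, the paths $u^re^cv^r$ and $u^ce^rv^c$, if present, shrink to single vertices, and nothing else changes. This gives a smaller counterexample.

Hence each edge is used by exactly one matching. If $e$ is parked at $v$, then the difference cycle contains the path $v^re^ce^rv^c$. The diagonal of $v$ is not on this cycle, whose length is at least six. Replacing the path by that diagonal and deleting $e$ again gives a smaller counterexample.

Thus $\mu$ and $\nu$ describe edge-disjoint linkings $P,Q$, and their difference cycle is a subdivision of $\mu(P)\triangle\mu(Q)$. This is a bad pair, contrary to Lemma 6. The claim follows.

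Put $\theta=\arg z_v$ on the diagonal of $v$, and $\theta=0$ on all other edges. By the claim, both $\theta(\mu\setminus\nu)$ and $\theta(\nu\setminus\mu)$ lie in $[0,\pi)$. Lemma 4 completes the proof. ∎

We now remove the assumption on free cycles. This is where the symmetry of the weights is used.

**Theorem 8.** *Let $\mathcal N$ be coherent and without a small obstruction as a minor. Then $Y^\circ$ is nonsingular for every admissible $Y$.*

*Proof.* We use induction on $|V|+|E|$. The hypotheses pass to every minor that has a linking. By Lemma 7, we may assume that there is a free cycle. If two parallel edges form a free cycle, their vectors are proportional, and they can be merged into one edge.

Otherwise, choose a largest set $U$ of at least three nodes that induces a 2-connected graph and is avoided by some linking $P$. All cycles within $U$ are free.

Scale the rows in $U$ by positive numbers so that the entries of $\alpha_e$ sum to zero for each edge of a spanning tree of $U$. By the dependence on fundamental cycles, the same then holds for all edges within $U$. Scale the columns likewise. The edges within $U$ now contribute a symmetric positive semidefinite Laplacian $\Lambda$ to $Y$.

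Permute $Y^\circ$ into a matrix $N$ with $\mu(P)$ on its main diagonal. The nodes of $U$ are indices of $N$. Let $W$ be the set of remaining indices. Draw an arrow from an index $j$ to an index $k$ when $B(\mathcal N)$ joins column $j$ to row $k$.

*No directed path with nonempty interior in $W$ joins two distinct nodes of $U$.* Suppose that there is such a path. By 2-connectivity, we can close it with a path $J$ in $U$ that has at least three nodes. Switch $\mu(P)$ along the resulting alternating cycle. The new matching contains the arcs of $J$ and the diagonals of $U\setminus J$. If $J$ lies on its linking, Lemma 5 gives a small obstruction. Otherwise $J$ lies on one of its directed cycles, and this cycle leaves $U$. Adding the cycle to $U$ gives a larger 2-connected set avoided by the new linking. Both cases are impossible.

By induction applied to $\mathcal N-U$, the matrix $N[W]$ is nonsingular. Its inverse is a polynomial in $N[W]$. The absence of the paths just considered therefore shows that the Schur complement of $N[W]$ has the form

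$$\Lambda+\operatorname{diag}(\zeta),\qquad \zeta\in\mathbb C^U .$$

Suppose that this matrix has a null vector $\xi\ne0$. If $\xi_u=0$ for some $u$, then deleting $u$ leaves a singular matrix, contrary to induction. Hence all $t_u=|\xi_u|^2$ are positive, and

$$\xi^*\Lambda\xi+\sum_{u\in U}t_u\zeta_u=0.\tag{2}$$

Contract $U$ to one node, and define a matrix $Y'$ for the contracted network as follows. Remove $\Lambda$ from $Y$ and multiply each row $u\in U$ by $t_u$. Add the rows in $U$ together, and add the columns in $U$ together. Finally, add $\xi^*\Lambda\xi\ge0$ to the new diagonal entry.

The matrix $Y'$ is admissible. The first two conditions are immediate, as is the third for free cycles that miss the new node. Consider a free cycle through the new node. Its two edges at that node come from the same $u\in U$, since otherwise the cycle would enlarge $U$. It is therefore a free cycle of $\mathcal N$ in which only row $u$ has been rescaled, and its dependences persist.

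The Schur complement of $N[W]$ in $(Y')^\circ$ is the left side of (2). Thus $(Y')^\circ$ is singular, contrary to induction. ∎

## VII. A graph-theoretic condition for solvability of the asymptotic FDI problem

The preceding results combine to solve Problem 1.

**Theorem 9.** *For a network $\mathcal N$ with $q$ fault nodes and $q$ sensor nodes, the following statements are equivalent.*

1. *Every member of $\mathcal N$ is minimum phase.*
2. *$\mathcal N$ is coherent and has no obstruction as a minor.*
3. *$\mathcal N$ is coherent and has no obstruction with at most $4q+3$ nodes as a minor.*

*The asymptotic FDI problem is solvable for every member if and only if these statements hold and $\mathcal N$ has a geodesic linking.*

*Proof.* Theorem 3 shows that 1 implies 2, and 2 clearly implies 3. Under 3, Theorem 8 gives $D(\lambda)\ne0$ in the closed first quadrant. Conjugation then gives 1.

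Assume that these statements hold. The entry $(A^k)_{ba}$ is zero for $k<\operatorname{dist}(a,b)$ and positive for $k=\operatorname{dist}(a,b)$. Thus $d_i=1+\operatorname{dist}(a_i,S)$ for every member. Expanding $D(s)=\det(sI-A)\det\big(C(sI-A)^{-1}L\big)$ at infinity gives

$$D(s)=(\det R)\,s^{\,n-\sum_i d_i}+\text{lower order terms}.$$

Every linking has at least $\sum_id_i$ nodes, with equality exactly when it is geodesic. By (1), $\det R$ is the sum of $\operatorname{sgn}P\,w(P)$ over the geodesic linkings. By coherence, this sum is nonzero if and only if such a linking exists. Lemma 1 completes the proof. ∎

**Corollary 10.** *For each fixed $q$, both the minimum phase property and solvability of the asymptotic FDI problem for all members can be decided in time $O(n^3)$ for simple graphs.*

*Proof.* Robertson and Seymour [15] give cubic algorithms for finding a fixed number of disjoint paths with prescribed ends, and for testing for a fixed minor with prescribed roots. Apply the first to the $q!$ permutations, and the second to the finitely many small obstructions, which can be listed from Definition 2. A geodesic linking is found by a flow computation on the arcs that decrease the distance to $S$. ∎

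The constant in this bound grows rapidly with $q$. For one fault, the condition has an elementary form.

**Corollary 11.** *Let $q=1$ and let the graph be connected. All members are minimum phase if and only if, for any three consecutive nodes on a path from $a_1$ to $b_1$, every such path contains at least one of them.*

*Proof.* Necessity follows from Lemma 5 and Theorem 3. In an obstruction with $q=1$, the two paths visit their common nodes in the same order. A crossing would therefore split $\Gamma$ into several cycles. So the only obstruction is the five-cycle described after Definition 2. Lifting its two paths gives three consecutive nodes on one path that the other avoids. ∎

For several faults, even an edge that belongs to no linking can destroy solvability.

**Example 1.** Let $q=2$. Take a first component formed by the paths $a_1ub_1$ and $a_1p_1p_2b_1$, and a second component formed by the paths $a_2b_2$ and $a_2vp_3b_2$. Each component satisfies Corollary 11, and there is a geodesic linking. Hence the asymptotic FDI problem is solvable for all members.

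Now add the edge $uv$, which no linking uses. The pattern matrix $\mathcal R$ of [1] remains $\operatorname{diag}(*,*)$, so the FDI problem without stability remains solvable. However, contracting $uv$ to a node $x$ gives an obstruction with

$$P=\{a_1xb_1,\ a_2b_2\},\qquad Q=\{a_1p_1p_2b_1,\ a_2xp_3b_2\}.$$

By the proof of Theorem 3, some member has a zero with positive real part. For a suitable initial state, an exponentially growing fault then produces $y\equiv0$, and no observer can detect it.

Finally, the method also applies to second-order networks, such as linearized swing equations. Define a *short obstruction* as in Definition 2, but with two marks and no crossings.

**Theorem 12.** *Let $\mathcal N$, $K$, $L$ and $C$ be as in Section II. The system $\ddot x=-Kx-H\dot x+Lf$, $y=Cx$ is minimum phase for all $K$ and all positive diagonal $H$ if and only if $\mathcal N$ is coherent and has no short obstruction as a minor.*

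*Proof.* The zeros are the roots of (1) with $Y=s^2I+sH+K$. The proof of Theorem 3 again gives coherence. For a short obstruction, it gives the limit $(s^2+s+1)^2+c$ with any $c>0$. This polynomial has roots in the open right half-plane for large $c$.

For sufficiency, replace $\Sigma$ by the convex cone $\{z\ne0:0\le\arg z<\pi\}$. It contains $\lambda^2+H_{vv}\lambda+g_v$ for $\lambda$ in the closed first quadrant. Use bad pairs with two marks. In the absence of free cycles, splitting is now possible at every crossing, because $k+1\ge2$ or $2-k\ge2$. A reduced pair without crossings is acyclic, so Lemma 6 holds with short obstructions.

The proof of Lemma 7 then gives at most one diagonal in $\mu\setminus\nu$, and Lemma 4 again applies. The obstruction found in Lemma 5 has no crossings and contracts to a short one. Hence the proof of Theorem 8 carries over unchanged. ∎

## VIII. Conclusion

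For undirected diffusive networks with positive leakage and as many sensors as faults, we have characterized the graphs that are minimum phase for all weights, and those for which the asymptotic FDI problem is always solvable. The conditions involve the parity of the linkings, finitely many explicit excluded minors for each $q$, and a geodesic linking. For this class, they answer the questions on stability and dependent entries raised in [1].

When there are more sensors than faults, it suffices to select $q$ sensors that satisfy Theorem 9 and use only their outputs. An exact condition for that case remains open. We have also not treated directed networks, or determined the complexity of the test when $q$ is part of the input.
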